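# Selection with Priced Comparisons in Random Order: Tight Bounds via Adaptive Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *selection with priced comparisons*, each pair among $n$ elements has a known comparison cost, and the element of rank $k$ must be found at a cost close to that of its cheapest certificate. If an adversary chooses both the costs and the order, a factor $\Omega(n)$ is unavoidable. Angelov, Kunal and McGregor (2008) asked what happens when the costs are adversarial but the order is random. In this paper, we show that the optimal ratio of expected costs is then $\Theta(\log(h+1))$, where $h=\min\{k,n+1-k\}$. It is thus constant for the maximum and logarithmic for the median. Our algorithm adapts an idea from straggler-resilient federated learning: when costs are independent of the data, the cheapest participants form a fair sample, which need only be doubled once its accuracy is exhausted. We also obtain a constant ratio for every rank when the costs are i.i.d. For uniform costs, this improves the known $O(\log^6 n)$ bound on the expected cost to the optimal $\Theta(\log n)$.

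## 1 Introduction

Classical selection algorithms charge one unit per comparison. The priced information model of Charikar et al. (2002) gives every comparison its own cost and measures an algorithm against the cheapest set of comparisons that proves its answer. With arbitrary costs, the competitive ratio is $\Omega(n)$ even for the maximum (see Gupta and Kumar, 2001; Kannan and Khanna, 2003). Positive results have therefore restricted the costs.

In this paper, we leave the costs unrestricted and assume that the elements are in uniformly random order. This holds, for instance, when they are i.i.d. draws from a continuous distribution. Angelov et al. (2008) pose this model as their first open question. To see the difficulty, let each element try its partners from cheapest to most expensive until it meets a larger one. It pays for its $i$-th partner with probability $1/i$. The cheapest certificate for the maximum uses that comparison only with probability $1/(i(i+1))$. A good algorithm must therefore predict which partners are worth paying for, without help from a triangle inequality or from expansion.

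Our starting point is the `FLANP` method of Reisizadeh et al. (2020) for federated learning with slow clients. There, all clients draw data from one distribution, so the fastest clients are a fair sample. `FLANP` trains on them up to their statistical accuracy, doubles the number of participants, and uses the previous solution as a warm start. Expensive clients are consequently needed only briefly.

Random order gives every element the same kind of fair sample. Its $2^r$ cheapest partners can place it on one side of a pivot unless it lies within about $n/2^r$ ranks of that pivot. We let only the unresolved elements double their sets of partners. The earlier rounds provide the warm start, since partners that stayed unresolved for long are probably close to the pivot and hence worth a comparison. Our main contributions are the following.

- For arbitrary costs and random order, we select rank $k$ at $O(\log(h+1))$ times the expected cost of the cheapest certificate. The algorithm only needs each element's ordering of its partners by cost.
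- We prove a matching lower bound for every $n$ and $k$.
- For i.i.d. costs from any known distribution, we achieve a constant ratio. This closes both selection gaps left by Angelov et al. (2008).

**Related Work.** The closest work is that of Angelov et al. (2008), whose performance measure we adopt. For costs uniform on $[0,1]$, they select at expected cost $O(\log^6 n)$, against a certificate of cost $\Theta(\log n)$. For costs that are $0$ with probability $q$ and $1$ otherwise, they obtain $O(q^{-2}\log n)$ and $O(q^{-1}\log n\log(n/q))$, against a certificate of cost $O(1/q)$. In both models they find the maximum at optimal order of cost. To our knowledge, their selection bounds have not been improved, and no bound specific to arbitrary costs in random order was known.

For adversarial orders, monotone costs were studied by Gupta and Kumar (2001) and Kannan and Khanna (2003), and metric costs by Gupta and Kumar (2005). Later work has concentrated on sorting (Huang et al., 2011; Kuszmaul and Narayanan, 2021; Goswami and Jacob, 2024).

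Several of our ingredients are borrowed. `FLANP` builds on adaptive sample size methods (Mokhtari et al., 2016). Bracketing the target between two sampled pivots is due to Floyd and Rivest (1975), and nested half-samples are familiar from skip lists (Pugh, 1990). Our benchmark is the expected weight of a nearest-neighbor tree with random ranks (Khan et al., 2007). Certifying elements along cheap monotone paths from a pivot, as we do for i.i.d. costs, already appears in Angelov et al. (2008).

## 2 Priced Selection Setup

Let $V$ be a set of $n\ge2$ elements with an unknown total order, and let $\mathrm{rk}(v)$ be the rank of $v$. Comparing $u$ and $v$ has a known, finite cost $c(u,v)=c(v,u)\ge0$. The *target* is the element of rank $k$. Algorithms may be randomized but must always answer correctly. Outcomes are stored, so no comparison is paid for twice. We write $\log$ for $\log_2$, and $C$ for a universal constant that may change from line to line.

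**Certificates.** A certificate is a set of comparisons that relates every element to the target by transitivity. A correct algorithm must produce one, since otherwise the rank of its output would differ between two orders consistent with its comparisons. In a certificate, each non-target element $v$ needs a comparison with the target or with an element between $v$ and the target. These comparisons are distinct for distinct $v$, and any choice of them suffices. The cheapest certificate takes the cheapest one for each $v$. We denote its cost by $\mathrm{OPT}_k$.

**Random Order Model.** Except in Theorem 3, the costs are fixed and the order is uniformly random. We compare an algorithm's expected cost with $\mathbb E[\mathrm{OPT}_k]$.

For $v\in X\subseteq V$, list the other elements of $X$ by increasing cost to $v$, breaking ties by a fixed rule. We call them the *partners* of $v$ and let $c_i^X(v)$ be the cost of the $i$-th. Define
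$$
B(X)=\sum_{v\in X}\ \sum_{i=1}^{|X|-1}\frac{c_i^X(v)}{i(i+1)},\qquad B=B(V).
$$

**Proposition 1.** *In the random order model:*

*(a) $B\le\mathbb E[\mathrm{OPT}_k]\le2B$ for every $k$.*

*(b) The elements holding any fixed set of ranks form a uniformly random subset $Y$ of that size. Given $Y$, their order is uniform. Moreover, $\mathbb E[B(Y)]\le B$.*

*(c) The average cost of a pair is at most $B$. Hence all comparisons together cost at most $n^2B$.*

We often sample elements by independent coin tosses. This has the same law as sampling their *ranks* by coins that are independent of the order. We may therefore condition on the sampled ranks and apply part (b).

## 3 Adaptive Participation Approach

We first describe a procedure that extends a partition from a random half of a set to the whole set. We then build a selection algorithm from it.

### 3.1 `RACE`: Doubling the Cheapest Partners

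Consider a set $X$ of $m$ elements and a *cut* $\rho\in\{0,\dots,m\}$, whose value the algorithm need not know. With ranks taken within $X$, call an element *low* if its rank is at most $\rho$ and *high* otherwise. Each element is *marked* independently with probability $1/2$, and the sides of the marked elements are given.

A marked element $u$ *shields* $v$ if $u$ is high and $u<v$, or if $u$ is low and $u>v$. Equivalently, $u$ is on the same side as $v$ and closer to the cut. One comparison detects a shield, and a shield proves the side of $v$.

Let $N_j(v)$ be the set of the $2^j$ cheapest partners of $v$ in $X$. Put $K=\lfloor\log m\rfloor$ and $\tau=26$.

> **Algorithm 1: `RACE`**
>
> Set $S_r=X$ for all $r\le0$.
>
> For $r=0,\dots,K-1$:
>
> 1. For every integer $d$ with $0\le 2d\le r$, each $v\in S_r$ compares itself with all marked elements of $N_{r-2d}(v)\cap S_{r-3d}$.
> 2. Let $S_{r+1}$ consist of those $v\in S_r$ whose own comparisons in this round revealed fewer than $\tau$ distinct shields.
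>
> Return $S_K$ and the sides of all elements outside $S_K$.

The case $d=0$ is the basic doubling step, in which survivors consult nearby survivors. Costs are arbitrary, however, so many partners of $v$ may drop out for a common reason. The cases $d>0$ guard against this by revisiting cheaper partners that left earlier. Requiring $\tau$ shields makes premature departures rare.

**Proposition 2.** *Let $X$ be in random order, with any fixed cut. In `RACE`, an element initiates a comparison with its $i$-th partner with probability at most $C/i^2$. Hence the expected cost is at most $CB(X)$. Moreover, for distinct $v,w\in X$,*
$$
\Pr[v\in S_K]\le C/m,\qquad \Pr[v,w\in S_K]\le C/m^2 .
$$

### 3.2 Selection via `RACE`

We use `RACE` in two subroutines.

**Finding the minimum.** `MIN` takes the cut $\rho=0$, for which every element is known to be high. It marks a random half, runs `RACE`, and compares all pairs in $S_K$. The minimum has no shield, so it belongs to $S_K$.

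**Splitting at a pivot.** Given a pivot $p$, `SPLIT` draws nested samples $V\setminus\{p\}=X_0\supseteq X_1\supseteq\cdots$, keeping each element with probability $1/2$ at each step, until a sample is empty. It then processes the samples from smallest to largest. In *stage* $i$, the elements of $X_{i+1}$ have already been classified relative to $p$. We run `RACE` on $X_i$ with $X_{i+1}$ as the marked set and the cut at $p$. We then compare the survivors directly with $p$.

**Proposition 3.** *`MIN` has expected cost at most $CB$. If $p$ is the element of any fixed rank, each stage of `SPLIT` has expected cost at most $CB$, and all stages together have expected cost at most $CB\log n$.*

Running quickselect with `SPLIT` would give a ratio of $O(\log^2n)$. To save a logarithm, we use the fair-sample property again: a candidate pivot can estimate its own rank from its cheapest partners. Put $t=\lceil n^{2/5}\rceil$ and $w=\lceil n^{5/6}\rceil$. Let $\hat r(v)$ be $n$ times the fraction of the $t$ cheapest partners of $v$ that are smaller than $v$.

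> **Algorithm 2: `SELECT`$(V,k)$**
>
> 1. If $n$ is at most a sufficiently large constant $n_0$, compare all pairs and return the target.
> 2. If $k>300w$, compute $\hat r$ for the elements in a random sequence until some $a$ has $\hat r(a)\in[k-202w,\,k-2w]$. Otherwise let $a=-\infty$, of rank $0$.
> 3. If $k\le n-300w$, use an independent sequence to find $b$ with $\hat r(b)\in[k+2w,\,k+202w]$. Otherwise let $b=+\infty$, of rank $n+1$.
> 4. Run `SPLIT` on each finite pivot, which reveals its rank.
> 5. Recurse on the elements strictly between $a$ and $b$, with target rank $k-\mathrm{rk}(a)$.
>
> If a search fails, or if $\mathrm{rk}(a)<k<\mathrm{rk}(b)$ is false, compare all pairs instead.

Finally, we make the cost depend on $h$ rather than $n$. By symmetry, assume $k=h$, and put $\ell=\lceil\log 4k\rceil$.

> **Algorithm 3: selection of rank $k=h$**
>
> Repeat with fresh coins:
>
> 1. Sample $Y\subseteq V$ at rate $2^{-\ell}$. If $Y$ is empty, return `SELECT`$(V,k)$. Otherwise let $p=$ `MIN`$(Y)$.
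> 2. Draw $X_0\supseteq\dots\supseteq X_\ell$ as in `SPLIT`. Classify $X_\ell$ by repeatedly extracting its minimum with `MIN` and comparing it with $p$, until one exceeds $p$ or none remain.
> 3. Run stages $\ell-1,\dots,0$ of `SPLIT`.
> 4. If at least $k$ elements are below $p$, return `SELECT` on those elements with rank $k$.

## 4 Theoretical Results

We first give the tight bound for arbitrary costs and then turn to random costs. All proofs are in the appendix.

### 4.1 Arbitrary Costs

**Theorem 1.** *For every cost function and every rank $k$, in the random order model, Algorithm 3 has expected cost at most*
$$
C\log(h+1)\cdot\mathbb E[\mathrm{OPT}_k],\qquad h=\min\{k,n+1-k\}.
$$

**Theorem 2.** *For every $n$ and $k$, there are costs in $\{0,1\}$ for which $\mathrm{OPT}_k\le2$ under every order, while every algorithm has expected cost at least $\frac12\log h-C$ in the random order model.*

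No algorithm pays less than $\mathrm{OPT}_k$, so the two theorems show that the optimal ratio is $\Theta(\log(h+1))$ for all $n$ and $k$.

**Remark 1.** For sorting, the same question has a simple answer. If $\bar c$ is the average cost of a pair, the certificate has expected cost $(n-1)\bar c$, and randomized quicksort has expected cost $O(\bar c\,n\log n)$. Unit costs show that the ratio $\Theta(\log n)$ is optimal. Selection is harder because $B$ can be as small as $O(\bar c)$.

### 4.2 Independent Random Costs

The instance in Theorem 2 consists of two clusters. When the costs are independent, cheap comparisons spread information through the whole set, and the logarithm disappears.

**Theorem 3.** *Let the costs be i.i.d. from a known distribution on $[0,\infty)$. There is an algorithm whose expected cost is at most $C\,\mathbb E[\mathrm{OPT}_k]$ for every fixed order and every $k$. The constant does not depend on the distribution.*

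An element $i$ ranks away from the target contributes the minimum of $i$ independent costs to $\mathrm{OPT}_k$. This has mean $1/(i+1)$ for uniform costs and $(1-q)^i$ for Boolean costs. Summing over the elements gives the following bounds on the expected cost of selection.

| Cost distribution | Angelov et al. (2008) | Theorem 3 |
|---|---|---|
| Uniform on $[0,1]$ | $O(\log^6 n)$ | $\Theta(\log n)$ |
| Uniform on $\{0,1\}$ | $O(\log n)$ | $\Theta(1)$ |
| $0$ with probability $q$, else $1$ | $O(q^{-1}\log n\cdot\min\{q^{-1},\log(n/q)\})$ | $O(1/q)$ |

**Remark 2.** Our constants are large and have not been optimized. We make no claim about practical performance.

## Appendix

We use two consequences of Hoeffding (1963, Theorems 1 and 4). If $H$ counts the successes in $t$ uniform draws from a finite population, with or without replacement, then for $\epsilon>0$ and $0<\theta\le1$,
$$
\Pr\big[|H-\mathbb EH|\ge\epsilon t\big]\le2e^{-2\epsilon^2t},
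\qquad
\mathbb E[\theta^H]\le e^{-(1-\theta)\mathbb EH}. \tag{1}
$$

## A Proof of Proposition 1

Let $\mu_i$ be the expected minimum cost between a uniformly random element and a uniformly random set of $i$ other elements. The sequence $\mu_i$ is nonincreasing. The element $i$ ranks away from the target contributes $\mu_i$ in expectation, so
$$
\mathbb E[\mathrm{OPT}_k]=\sum_{i=1}^{k-1}\mu_i+\sum_{i=1}^{n-k}\mu_i. \tag{2}
$$

In the certificate for the maximum, $v$ uses its $i$-th partner exactly when, among $v$ and its first $i$ partners, that partner is the largest and $v$ is the second largest. This has probability $1/(i(i+1))$. Therefore
$$
B=\mathbb E[\mathrm{OPT}_n]=\sum_{i=1}^{n-1}\mu_i .
$$
Each sum in (2) is at most $B$, and the second is at least $\sum_{i=k}^{n-1}\mu_i$. This proves (a).

The distributional claims in (b) hold by symmetry. Applying the last identity within $Y$ and averaging over $Y$ gives $\mathbb E[B(Y)]=\sum_{i<|Y|}\mu_i\le B$. Finally, the average cost of a pair is $\mu_1\le B$, which proves (c). ∎

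## B Proof of Proposition 2

The case $m=1$ is trivial, so assume $m\ge2$. Define the distance of $v$ from the cut as $D_v=\mathrm{rk}(v)-\rho$ if $v$ is high, and $D_v=\rho+1-\mathrm{rk}(v)$ if $v$ is low. Each distance is attained by at most two ranks. We first show that elements far from the cut rarely survive.

**Lemma 1.** *For distinct $v,w\in X$ and $0\le r\le K$,*
$$
\Pr\big[v\in S_r\mid \mathrm{rk}(v),\mathrm{rk}(w)\big]\le C\min\Big\{1,\Big(\frac{m}{2^rD_v}\Big)^4\Big\}.
$$

*Proof.* Condition on the two ranks and put $z=2^rD_v/m$. We may assume $z\ge64$. Note that $z\le2^r\le m$. Define
$$
d=\Big\lfloor\frac{\log z}{3}\Big\rfloor-1,\qquad j=r-1-2d,\qquad l=r-1-3d,\qquad \lambda=2^{d/2}.
$$
Then $z/64<8^d\le z/8$. Hence $j\ge l\ge2$ and $\lambda\ge(z/64)^{1/6}$. Also,
$$
2\le\frac{\lambda m}{2^j}=\frac{2^{2.5d+1}}{z}D_v\le\frac{D_v}{4}.
$$
Let $L=\lceil\lambda m/2^j\rceil$, so that $2\le L\le2\lambda m/2^j\le D_v/2$. Let $Z$ be the set of the $L$ ranks closest to the cut on the side of $v$. Every marked element with rank in $Z$ shields $v$.

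If $v\in S_r$, then in round $r-1$ it consulted all marked elements of $N_j(v)\cap S_l$ and found fewer than $\tau$ shields. Thus one of the following events occurs.

- $E_1$: fewer than $\tau$ marked elements of $N_j(v)\setminus\{w\}$ have rank in $Z$.
- $E_2$: some $u\in N_j(v)\setminus\{w\}$ with rank in $Z$ is not in $S_l$.

To bound $E_1$, let $H$ count the elements of $N_j(v)\setminus\{w\}$ with rank in $Z$, and let $H'$ count the marked ones among them. The variable $H$ is hypergeometric, with mean at least $(2^j-1)(L-1)/m\ge\lambda/4$. By Markov's inequality and (1),
$$
\Pr[E_1]\le2^\tau\,\mathbb E[2^{-H'}]=2^\tau\,\mathbb E[(3/4)^H]\le2^\tau e^{-\lambda/16}.
$$

In $E_2$, the element $u$ left before round $l$, so it has $\tau$ shields in $N_l(u)$. These are closer to the cut than $u$ and therefore have ranks in $Z$. None is $v$, and at least $\tau-1$ differ from $w$. There are at most $2^j2^{l(\tau-1)}$ ways to choose $u$ and these $\tau-1$ elements. For each choice, all $\tau$ ranks lie in $Z$ with probability at most $(L/(m-2))^\tau\le(4\lambda2^{-j})^\tau$. Since $2^{j-l}=\lambda^2$,
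$$
\Pr[E_2]\le2^j\,2^{l(\tau-1)}(4\lambda2^{-j})^\tau=4^\tau\lambda^{2-\tau}=4^\tau\lambda^{-24}.
$$
Both probabilities are at most $C\lambda^{-24}\le Cz^{-4}$. ∎

Now fix distinct $v,w$ and $0\le r,l\le K$. The probability of an intersection is at most the geometric mean of the two probabilities. We apply this conditionally on the ranks of $v$ and $w$, and use Lemma 1 for each element. Since $\sum_{D\ge1}\min\{1,a^2/D^2\}\le2a$ for $a>0$, averaging over the ranks gives
$$
\Pr[v\in S_r,\ w\in S_l]\le\frac{C}{m(m-1)}\cdot\frac{4m}{2^r}\cdot\frac{4m}{2^l}\le C\,2^{-r-l}. \tag{3}
$$
The final bound also holds for $l<0$, because then $S_l=S_0$. Taking $(r,l)=(K,0)$ and $(K,K)$ proves the two claims about $S_K$.

Let $w$ be the $i$-th partner of $v$. If $v$ initiates a comparison with $w$, then $v\in S_{j+2d}$ and $w\in S_{j-d}$ for some $d\ge0$ and some $j$ with $2^j\ge i$ and $j+2d<K$. By (3), this has probability at most
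$$
C\sum_{j:\,2^j\ge i}\ \sum_{d\ge0}2^{-2j-d}\le\frac{C}{i^2}.
$$
Multiplying by $c_i^X(v)$ and summing over $v$ and $i$ bounds the expected cost by $CB(X)$. ∎

## C Proof of Proposition 3

In `MIN`, the race has expected cost at most $CB$. Each pair is then compared with probability at most $C/n^2$, which adds at most $CB$ by Proposition 1(c).

For stage $i$ of `SPLIT`, condition on the set of ranks held by $X_i$ and on the set $Y=X_i\cup\{p\}$. Write $m=|X_i|\ge1$. Then $p$ is uniform in $Y$. Given $p$, the order of $X_i$ is uniform, the cut is fixed, and the marks are independent fair coins. By Proposition 2, the conditional expected cost is at most
$$
\frac1{m+1}\sum_{p\in Y}\Big(CB(Y\setminus\{p\})+\frac Cm\sum_{v\in Y\setminus\{p\}}c(v,p)\Big)\le CB(Y).
$$
The inequality applies Proposition 1(b) and (c) within $Y$. Averaging over $Y$ gives at most $CB$, whatever the sampled ranks are.

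Finally, the expected number of nonempty samples is at most $\sum_{i\ge0}\min\{1,n2^{-i}\}\le\log n+3$. ∎

## D Proof of Theorem 1

**Lemma 2.** *For every $k$, `SELECT`$(V,k)$ has expected cost at most $CB\log n$.*

*Proof.* Let $R(x)$ be the least number such that `SELECT` has expected cost at most $R(x)B(X)$ for all costs, all target ranks, and all sets with $|X|\le x$. Proposition 1(c) gives $R(x)\le x^2$. Assume $n>n_0$.

Let $E$ be the event that $|\hat r(v)-\mathrm{rk}(v)|\le w$ for all $v$. This event depends only on the order. Given $\mathrm{rk}(v)$, the $t$ cheapest partners of $v$ receive a uniform sample of the other ranks, so the mean of $\hat r(v)$ is within $1$ of $\mathrm{rk}(v)$. By (1), for large $n_0$,
$$
\Pr[E^c]\le2n\exp\big(-2t(w-1)^2/n^2\big)\le2n\exp(-n^{1/15})\le n^{-2}.
$$
By Proposition 1(c), orders outside $E$ contribute at most $B$ to the expected cost.

Fix an order in $E$ and suppose that the search for $a$ takes place. Every element with rank in $[k-201w,k-3w]$ is acceptable. Every acceptable element has rank in $I_a=[k-203w,k-w]$. This has two consequences.

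First, any given element is examined with probability at most $1/(198w)$. The expected cost of the search is therefore at most
$$
\frac1{198w}\sum_{v\in V}\sum_{i\le t}c_i^V(v)\le\frac{t(t+1)}{198w}B\le B .
$$

Second, $a$ is uniform among the acceptable elements. The law of $\mathrm{rk}(a)$ is thus pointwise at most $202/198$ times the uniform law on the integers of $I_a$.

The same statements hold for $b$ with $I_b=[k+w,k+203w]$. For an infinite pivot, take $I_a=\{0\}$ or $I_b=\{n+1\}$. Every pair in $I_a\times I_b$ brackets $k$ and encloses at most $600w\le n^{6/7}$ ranks.

For an arbitrary order $\sigma$ and $(r_a,r_b)\in I_a\times I_b$, let $f(\sigma,r_a,r_b)\ge0$ be the expected cost of steps 4 and 5, run from scratch with the pivots of these ranks. For fixed $r_a,r_b$, Propositions 3 and 1(b) give
$$
\mathbb E_\sigma f(\sigma,r_a,r_b)\le\big(C\log n+R(n^{6/7})\big)B.
$$
Given $\sigma$, the two searches are independent. The contribution of steps 4 and 5 on $E$ is therefore at most $(202/198)^2\le1.05$ times the average of $\mathbb E_\sigma f$ over $I_a\times I_b$. Altogether,
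$$
R(n)\le \max\big\{n_0^2,\ C\log n+1.05\,R(n^{6/7})\big\}.
$$
Since $1.05\cdot\frac67=0.9$, induction gives $R(n)\le\max\{n_0^2,10C\}\log n$. ∎

We now analyze Algorithm 3. Put $\gamma=2^{-\ell}$, so that $1/(8k)\le\gamma\le1/(4k)$. Consider one repetition. Let $\Lambda$ be the number of elements below $p$, with $\Lambda=n$ if $Y$ is empty. For $i\le n$ we have $\Pr[\Lambda\ge i]=(1-\gamma)^i$. Hence
$$
\mathbb E\Lambda\le1/\gamma\le8k,\qquad \Pr[\Lambda\ge k]\ge3/4 .
$$

Given the sampled ranks, every call to `MIN` acts on a fixed set of ranks and has expected cost at most $CB$. Each comparison with $p$ in step 2 involves two fixed ranks and has expected cost at most $B$. The number of extractions is determined by the sampled ranks and has mean at most $1+\gamma\,\mathbb E\Lambda\le2$. Steps 1 and 2 thus cost at most $CB$ in expectation, apart from a call to `SELECT`.

The rank of $p$ is independent of the order, so step 3 costs at most $C\ell B$ by Proposition 3. A call to `SELECT` acts on the $\Lambda$ lowest ranks. By Lemma 2, Proposition 1(b) and Jensen's inequality, it contributes at most
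$$
CB\,\mathbb E\log(2+\Lambda)\le CB\log(2+8k).
$$

One repetition therefore has expected cost at most $CB\log(k+1)$. Its success depends only on its sampled ranks, so it is independent of the order and of the other repetitions. The total expected cost is at most $4/3$ times that of one repetition. Proposition 1(a) completes the proof. ∎

## E Proof of Theorem 2

By symmetry, assume $k=h$. Split $V$ into a set $A$ of size $a=\lfloor n/2\rfloor$ and its complement. Comparisons within a part are free, and comparisons across the parts cost $1$. The free comparisons sort both parts. Comparing the target with its predecessor and successor in the other part, where they exist, completes a certificate. Thus $\mathrm{OPT}_k\le2$.

Let $J$ be the number of elements of $A$ among the $k$ smallest. Every certificate determines $J$. The set of ranks held by $A$ is uniform and independent of the two internal orders. Using $\max_j\binom Nj=\Theta(2^N/\sqrt N)$ and $n-k\ge n/4$, we get
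$$
\Pr[J=j]=\frac{\binom kj\binom{n-k}{a-j}}{\binom na}\le C\sqrt{\frac{n}{k(n-k)}}\le\frac C{\sqrt k}.
$$
So $J$ has entropy at least $\frac12\log k-C$.

Condition on the internal orders and on the algorithm's coins. This does not change the law of $J$. The paid comparisons now form a binary decision tree whose leaves determine $J$. The expected depth of such a tree is at least the entropy of $J$. ∎

## F Proof of Theorem 3

The algorithm maintains a set $U$ that contains the target, together with the target's rank in $U$. Its basic operation is a *draw* by an element $u\in U$, which returns an independent uniform element of $U$ and compares it with $u$. We first describe selection in terms of draws and then implement the draws cheaply.

### F.1 Certifying a constant fraction

**Lemma 3.** *Let $m=|U|$ exceed a sufficiently large constant $m_0$, let $p\in U$, and let $0<y\le0.8$. There is a procedure that outputs elements certified to exceed $p$, with the following properties.*

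*(a) If $p$ has rank at most $ym$ in $U$, then with probability at least $0.9$ it outputs at least $(0.89-y)m$ elements.*

*(b) If $Q_u$ is the number of draws by $u$, then always $\sum_uQ_u^3\le Cm$.*

*Proof.* Let $G=\lceil\log m\rceil$ and let $t_0$ be a large integer constant. For $1\le g\le G$, put
$$
\epsilon_g=\frac1{50g^2},\qquad M_g=\Big\lceil\frac{m2^{-g}}{1000}\Big\rceil,\qquad t_g=t_0g^5 .
$$
Let $y_G=y$ and $y_g=y_{g+1}+3\epsilon_g$ for $g<G$. Then $y_1\le y+0.1$, $M_G=1$, and $M_{g+1}\le M_g\le2M_{g+1}$. Since $g^22^{-g}\le9/8$, we also have $M_g\le\epsilon_gm/8$ when $m_0$ is large.

Start with $A_G=\{p\}$. For $g=G-1,\dots,1$, do the following.

1. Each member of $A_{g+1}$ makes $t_g$ draws. A result that exceeds the member who drew it is a *candidate*.
2. Each distinct candidate makes $t_g$ draws. It *passes* if the fraction of results not exceeding it is at most $y_{g+1}+2\epsilon_g$.
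3. Let $A_g$ consist of $M_g$ passing candidates, chosen by a fixed rule. If there are too few, stop with empty output.

Finally, each member of $A_1$ makes $t_0$ draws, and we output the results that exceed it. Each output is joined to $p$ by an increasing chain of comparisons.

For (a), call $A_g$ *good* if at least half its members have rank at most $y_gm$. The set $A_G$ is good. Suppose $A_{g+1}$ is good, and let $Z$ be the set of elements with ranks in $(y_{g+1}m,(y_{g+1}+\epsilon_g)m]$. Then $|Z|\ge\epsilon_gm/2\ge4M_g$.

The members of $A_{g+1}$ that lie below $Z$ make at least $M_gt_g/4$ draws. Until these draws have found $2M_g$ distinct elements of $Z$, each finds a new one with probability at least $\epsilon_g/4$. The expected waiting time is at most $8M_g/\epsilon_g$. By Markov's inequality, $Z$ contains at least $2M_g$ candidates, except with probability at most $32/(\epsilon_gt_g)$.

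Call a candidate *misjudged* if it lies in $Z$ and fails, or if its rank exceeds $y_gm$ and it passes. By (1), each candidate is misjudged with probability at most $2e^{-2\epsilon_g^2t_g}$. There are at most $M_gt_g$ candidates. Hence at most $M_g/2$ are misjudged, except with probability at most $4t_ge^{-2\epsilon_g^2t_g}$.

If neither exception occurs, $A_g$ exists and is good. For large $t_0$, the total failure probability is at most
$$
\sum_{g\ge1}\Big(\frac{1600}{t_0g^3}+4t_0g^5e^{-t_0g/1250}\Big)\le0.05 .
$$

A good $A_1$ has at least $m/4000$ members of rank at most $y_1m$. At least $(0.9-y)m$ elements have higher rank, and each is missed by the final draws of those members with probability at most $e^{-t_0/4000}$. For large $t_0$, Markov's inequality shows that more than $0.01m$ are missed with probability at most $0.05$. This proves (a).

For (b), in step $g$ at most $2M_gt_g\le6mt_g2^{-g}$ elements draw, each at most $2t_g$ times. The triangle inequality in $\ell_3$ gives
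$$
\Big(\sum_uQ_u^3\Big)^{1/3}\le t_0m^{1/3}+\sum_{g\ge1}2t_g\big(6mt_g2^{-g}\big)^{1/3}\le Cm^{1/3}.\qquad∎
$$

**The algorithm.** Start with $U=V$. While $m=|U|>m_0$, perform the following round. By symmetry, suppose that the target has rank greater than $m/2$ in $U$.

Choose $p\in U$ uniformly. Apply Lemma 3 with $y=0.35$, and apply it to the reversed order with $y=0.76$. Suppose that more than $m/2$ elements are certified above $p$ and at least $m/10$ are certified below it. Then $p$ is below the target. In that case the round *succeeds*: we delete the elements certified below $p$ and update the target's rank.

Once $|U|\le m_0$, compare all remaining pairs. The answer is always correct.

The rank of $p$ lies in $[0.25m,0.35m]$ with probability at least $0.09$. By Lemma 3(a), each round succeeds with conditional probability at least $0.09\cdot0.8>0.07$.

Let $m_j=(10/9)^j$, and let *phase* $j$ consist of the rounds with $m_j\le|U|<m_{j+1}$. A success ends the phase, so its number of rounds has a bounded third moment. Let $Q^j_u$ be the number of draws by $u$ in phase $j$. For a random vector $W$ indexed by $V$, write $\|W\|=(\mathbb E\sum_u|W_u|^3)^{1/3}$. Lemma 3(b) gives
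$$
\|Q^j\|\le Cm_j^{1/3},\qquad \mathbb E\sum_uQ_u^j\le\|Q^j\|^3\le Cm_j. \tag{4}
$$

### F.2 Implementing the draws

Write the cost of each pair $e$ as $F(T_e)$, where $F$ is nondecreasing and the $T_e$ are independent exponential variables of rate $1$. The algorithm can sample $T_e$ from its conditional law given the cost.

For each pair, construct a point process $\Pi_e$ as follows.

- If $T_e\le1$, take the point $T_e$ together with a fresh rate-$1$ Poisson process on $(T_e,\infty)$.
- If $T_e>1$, take a fresh rate-$1$ Poisson process on $(1,\infty)$.

The $\Pi_e$ are independent rate-$1$ Poisson processes on $(0,\infty)$, with two further properties.

1. If $x\le1$ and $T_e>x$, then all points of $\Pi_e$ exceed $x$.
2. Given all the processes, if $\Pi_e$ has no point in $(0,1]$, then $T_e-1$ is exponential with rate $1$. Otherwise $T_e\le1$.

Assign each point of $\Pi_{\{u,v\}}$ to $u$ or $v$ by a fair coin, and label it with the other element. Give each $u$ an additional rate-$1/2$ process labeled $u$. Each element keeps a *pointer*, initially at $0$. To make a draw, $u$ advances its pointer to its next point whose label is in $U$ and returns that label.

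By the memoryless property, given the past, the result is uniform in $U$ and the pointer increment is an independent exponential variable of rate $|U|/2$. The algorithm's decisions depend on the results and not on the increments. Hence, conditional on all results and pivot choices, the increments are independent exponential variables with these rates.

### F.3 The expected cost

Let $N(x)$ be the expected number of draws that leave their pointer beyond $x$. We claim that
$$
N(x)\le C\min\{n,1/x\}. \tag{5}
$$
The bound $Cn$ follows by summing (4) over the phases.

For the other bound, let $P^j_u$ be the pointer of $u$ once all rounds with $|U|\ge m_j$ are complete. A sum of $Q$ independent rate-$1$ exponential variables has third moment $Q(Q+1)(Q+2)\le6Q^3$. Together with (4) and the triangle inequality, this gives
$$
\|P^j\|\le\sum_{i\ge j}\frac{C\|Q^i\|}{m_i}\le Cm_j^{-2/3}.
$$
By Hölder's inequality, phase $j$ contributes to $N(x)$ at most
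$$
\mathbb E\sum_uQ_u^j\Big(\frac{P_u^j}{x}\Big)^2\le\frac{\|Q^j\|\,\|P^j\|^2}{x^2}\le\frac{C}{m_jx^2}.
$$
We use this estimate when $m_j>1/x$, and the estimate $Cm_j$ from (4) otherwise. Both geometric series sum to at most $C/x$, which proves (5).

Now fix a price $s\ge0$ with $\Pr[c>s]>0$, and define $x$ by $e^{-x}=\Pr[c>s]$. Up to a null event, the pair $e$ costs more than $s$ exactly when $T_e>x$. Let $\alpha(s)$ be the expected number of comparisons of cost above $s$ made by the algorithm. Let $\beta(s)$ be the corresponding number in the cheapest certificate.

At least $\lfloor n/2\rfloor$ elements lie on one side of the target, and the one $i$ ranks away pays the minimum of $i$ independent costs. Therefore
$$
\beta(s)\ge\sum_{i=1}^{\lfloor n/2\rfloor}e^{-ix}.
$$

If $x\le1$, this sum is at least $\min\{n,1/x\}/(3e)$. Property 1 and (5) then give
$$
\alpha(s)\le N(x)+m_0^2\le C\beta(s).
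$$

If $x>1$, recall that the algorithm depends on the costs only through the processes. Properties 1 and 2 give
$$
\alpha(s)\le e^{1-x}\big(N(1)+m_0^2\big)\le Ce^{-x}\le C\beta(s).
$$

When $\Pr[c>s]=0$, both counts vanish. The expected cost of the algorithm is therefore
$$
\int_0^\infty\alpha(s)\,ds\le C\int_0^\infty\beta(s)\,ds=C\,\mathbb E[\mathrm{OPT}_k].\qquad∎
$$
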